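# Infinitely Many Gaussians: Tight Rates for Perfect Selective Classification and CAL in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

El-Yaniv and Wiener (2012) proved that linear classifiers admit fast perfect selective classification, and hence exponential label savings for the CAL algorithm, under a mixture of a fixed number of Gaussians. We determine how far this assumption can be relaxed, in the realizable case and up to constants that depend on the dimension $d\ge2$. Consider all distributions on a ball of radius $R$, convolved with a standard Gaussian. Over this family, the worst-case expected rejection rate after $m$ examples is $\Theta(\min\{1,N/m\})$, where
$$N=(\ell+R\sqrt\ell)^{(d-1)/2},\qquad \ell=\ln\big(e+m/(1+R)^{(d-1)/2}\big).$$
The worst-case expected number of labels requested by CAL is $\Theta(\min\{m,\ell N\})$. Neither rate involves the number of components, which may be infinite. Two further tight results show where this extension ends. For $k$ nonsingular Gaussians with unrestricted parameters, the same formulas hold with $\ell=\ln(e+m/k)$ and $N=k\ell^{(d-1)/2}$. If the component means have only a bounded $p$-th moment, the worst-case rejection rate is polynomial, $\Theta_{d,p}(m^{-2p/(2p+d-1)})$. The technique also gives the smoothed number of vertices of a convex hull under Gaussian noise in every fixed dimension.

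**Keywords:** selective classification, active learning, selective sampling, Gaussian mixtures, smoothed analysis, disagreement coefficient, random polytopes

## 1. Introduction and Related Work

A *perfect selective classifier* may abstain but must never err, and its quality is the probability mass on which it abstains (El-Yaniv and Wiener, 2010). The same requirement appears in the reliable learning model of Rivest and Sloan (1988). The CAL active learner (Cohn et al., 1994) requests a label exactly where the best such classifier abstains. El-Yaniv and Wiener (2012) used this link to turn coverage bounds into label complexity bounds. Their main application concerns general linear classifiers in $\mathbb R^d$ under a mixture of a fixed number of Gaussians. There CAL requests $O((\log m)^{d^2+1}/\delta^{(d+3)/2})$ labels from a stream of length $m$, with probability $1-\delta$, whatever the target.

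Wiener et al. (2015) later brought the exponent of the logarithm down from quadratic to linear in $d$, and Hanneke (2016) sharpened the general bounds behind their analysis. These arguments bound the version space compression set one component at a time, so their constants depend on the number of components. They give nothing for a continuous mixture, such as an arbitrary bounded signal observed with Gaussian noise.

Some assumption on the distribution is needed, and a bounded density is not enough. Under the uniform distribution on a ball, the mass outside the convex hull of the sample is of order $m^{-2/(d+1)}$ (Raynaud, 1970), which rules out fast reliable learning from labels (see Hopkins et al., 2020). Smoothness assumptions do yield exponential savings (Friedman, 2009), but with constants that depend on the target. In high dimension, even a single Gaussian is hard for pool-based learners (Diakonikolas et al., 2024). We therefore fix the dimension and ask which Gaussian mixtures allow target-independent fast rates, and at what price.

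A special case has been studied in computational geometry. Perturb $m$ arbitrary points of the unit ball by Gaussian noise of standard deviation $\sigma$, and count the vertices of their convex hull. For small $\sigma$, Damerow and Sohler (2004) proved the upper bound $O(\sigma^{-d}\log^{3d/2-1}m)$. In the plane, Devillers et al. (2016) gave a lower bound, and Huiberts et al. (2023) nearly matched it with $O(\sqrt{\log m}+\sigma^{-1/2}\log^{1/4}m)$. We know of no earlier tight bound for $d\ge3$.

In Section 3 we give a version of the reduction from CAL to selective classification that loses only constant factors for our rates. In Section 4 we prove a coverage bound for every Gaussian smoothing of a bounded distribution, uniformly over targets. We then extend it to unrestricted finite mixtures and to unbounded means. Section 5 contains the matching lower bounds, summarized in Table 1. They apply to every perfect selective classifier and to CAL. We claim no lower bound for other active learners. In Section 6 we derive tight bounds on the disagreement coefficient and on the smoothed number of hull vertices.

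| Mixture | Worst-case expected rejection rate | Theorems |
|---|---|---|
| Identity covariance, any number of means in a ball of radius $R$ | $\min\{1,(\ell+R\sqrt\ell)^\alpha/m\}$, with $\ell=\ln(e+m/(1+R)^\alpha)$ | 11, 16 |
| $k$ arbitrary nonsingular Gaussians | $\min\{1,k\ell^\alpha/m\}$, with $\ell=\ln(e+m/k)$ | 12, 17 |
| Identity covariance, means with $p$-th moment at most 1 | $m^{-p/(p+\alpha)}$ | 13, 19 |

Table 1: Tight rates in the realizable case, with $\alpha=(d-1)/2$. Constants depend only on $d$, and also on $p$ in the last row.

## 2. Selective Classification, Active Learning and Gaussian Mixtures

Throughout, $d\ge2$ and $\alpha\triangleq(d-1)/2$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. We write $B_\rho$ for the closed ball of radius $\rho$ about the origin, $G$ for a standard Gaussian vector, and $\bar\Phi$ for the standard normal tail. The distance to the empty set is infinite.

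### 2.1 CSS and CAL

Let $\mathcal H$ consist of the classifiers $x\mapsto\operatorname{sign}\langle\beta,(x,1)\rangle$, with $\beta\in\mathbb R^{d+1}\setminus\{0\}$ and $\operatorname{sign}0=+1$. The sample $S_m$ consists of $m$ independent points from a distribution $P$, labeled by a target $h^*\in\mathcal H$.

For a sample $S$, the *version space* $VS_S$ is the set of classifiers consistent with $S$. Its *disagreement set* $DIS(S)$ is the set of points on which two of them differ. This set can only shrink when examples are added.

The *consistent selective strategy* (CSS) abstains exactly on $DIS(S_m)$. Its rejection rate is
$$\Delta_m\triangleq P(DIS(S_m)).$$
No strategy that is guaranteed never to err has larger coverage (El-Yaniv and Wiener, 2010). Lower bounds on $\Delta_m$ therefore hold for all perfect selective classifiers.

CAL requests the label of $x_i$ if and only if $x_i\in DIS(S_{i-1})$. Let $K_m$ be the number of its requests among the first $m$ points. Then
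$$\mathbf EK_m=\sum_{i=0}^{m-1}\mathbf E\Delta_i\ \ge\ \sum_{i=1}^m\mathbf E\Delta_i .\tag{1}$$

We also use the classical bound for consistent learners (Anthony and Bartlett, 1999, Theorem 4.8). Under any distribution, if
$$m\ge\frac4\varepsilon\Big((d+1)\ln\frac{12}\varepsilon+\ln\frac2\delta\Big),\tag{2}$$
then with probability at least $1-\delta$ every member of $VS_{S_m}$ has error at most $\varepsilon$.

### 2.2 The Distributions and Their Rates

**Definition 1 (Mixture families)** *For $R\ge0$, let $\mathcal S_R$ be the family of laws of $Z+G$, where $Z$ is any random vector in $B_R$ that is independent of $G$. For $k\ge1$, let $\mathcal G_k$ be the family of mixtures of at most $k$ Gaussians with arbitrary weights, means and nonsingular covariances.*

The class $\mathcal H$ is invariant under invertible affine maps. Results for $\mathcal S_R$ thus cover any common nonsingular covariance, with $R$ measured in Mahalanobis distance. In particular, data in the unit ball with noise of standard deviation $\sigma$ correspond to $R=1/\sigma$.

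**Definition 2 (Rate functions)** *For real $u\ge0$ let $\ell(u)\triangleq\ln(e+u/M)$, where*

- *for $\mathcal S_R$: $M\triangleq(1+R)^\alpha$ and $N(u)\triangleq\big(\ell(u)+R\sqrt{\ell(u)}\big)^\alpha$;*
- *for $\mathcal G_k$: $M\triangleq k$ and $N(u)\triangleq k\,\ell(u)^\alpha$.*

*In both cases, $\bar N(u)\triangleq\min\{u,N(u)\}$ and $\Lambda(u)\triangleq\min\{u,\ell(u)N(u)\}$.*

We write $N_R$ when the radius needs to be specified. All these functions are nondecreasing, and for $u>0$,
$$M\le N(u)\le M\ell(u)^\alpha,\qquad e^{-\ell(u)}\le\min\{1,M/u\}\le4e^{-\ell(u)}.\tag{3}$$
If $\ell(u)\le a\,\ell(v)$ with $a\ge1$, then $N(u)\le a^\alpha N(v)$. Since $\ell(u)\le\ell(v)+\ln(1+u/v)$, it follows that for $v>0$,
$$N(u)\le C(1+u/v)N(v).\tag{4}$$

## 3. From Rejection Rates to Label Requests

In this section we pass from $\Delta_m$ to $K_m$. Working with exponential moments avoids a union bound over scales, and makes the cost of confidence additive.

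**Definition 3** *A pair $(P,h^*)$* has rate $N$ *if, for all $m\ge1$,*
$$\mathbf E\exp(c\,m\Delta_m)\le\exp(C\bar N(m)).\tag{5}$$

By the inequalities of Jensen and Markov, (5) implies that $\mathbf E\Delta_m\le C\bar N(m)/m$ and that, for every $\delta\in(0,1)$,
$$\Pr\Big\{\Delta_m\le C\,\frac{N(m)+\ln(1/\delta)}m\Big\}\ge1-\delta.\tag{6}$$
Conversely, (6) for all $\delta$ implies (5). Indeed, integrating the tail gives $\mathbf E\exp(m\Delta_m/2C)\le2e^{N(m)/2}$, and we also have $m\Delta_m\le m$.

**Lemma 4** *For all $m\ge1$,*
$$\sum_{j\ge0:\,2^j\le m}\bar N(2^j)\le C\Lambda(m)\qquad\text{and}\qquad\sum_{i=1}^m\frac{\bar N(i)}i\ge c\Lambda(m).$$

**Proof** The first sum is at most $2m$. Its terms with $2^j\le M$ contribute at most $2M$. There are at most $C\ell(m)$ other terms, each at most $N(m)$. This proves the first inequality.

If $m\le16M$, every term of the second sum is at least $1/16$. Otherwise let $x=m/M>16$, and consider the indices $M\sqrt x\le i\le m$. They satisfy $\ell(i)\ge\ell(m)/2$, so $N(i)\ge cN(m)$. By (3) they also satisfy $N(i)\le Ci$, so $\bar N(i)\ge cN(m)$. The sum of $1/i$ over these indices is at least $\ln(\sqrt x/2)\ge c\,\ell(m)$. ■

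**Theorem 5** *If $(P,h^*)$ has rate $N$, then $\mathbf EK_m\le C\Lambda(m)$. Moreover, with probability at least $1-\delta$,*
$$K_m\le C\big(\Lambda(m)+\ln(1/\delta)\big).$$

**Proof** Split the stream into blocks $I_j=\{2^j,\dots,2^{j+1}-1\}$, $j\ge0$. For $j\ge1$, let $Y_j$ count the points of block $j$ that fall in the disagreement set of block $j-1$ alone. Then
$$K_m\le1+\sum_{j\ge1:\,2^j\le m}Y_j.$$
Given block $j-1$, the variable $Y_j$ is binomial with $2^j$ trials. Its success probability is distributed as $\Delta_{2^{j-1}}$. For a small constant $\lambda>0$, inequality (5) gives
$$\mathbf Ee^{\lambda Y_j}\le\mathbf E\exp\big((e^\lambda-1)2^j\Delta_{2^{j-1}}\big)\le\exp\big(C\bar N(2^{j-1})\big).$$
The $Y_j$ with even indices are independent, and so are those with odd indices. The Cauchy–Schwarz inequality and Lemma 4 yield $\mathbf Ee^{\lambda K_m/2}\le e^{C\Lambda(m)}$. Both claims follow. ■

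## 4. A Coverage Bounding Technique and Its Applications

In this section we bound the rejected mass without counting components. The only feature of the mixture that we use, besides its radius, is that its density changes slowly. Points far from the decision boundary and points near it require different arguments.

### 4.1 Away from the Decision Boundary

Every point in the convex hull of the examples of one label is accepted by CSS. We first control the mass that is *far* from such a hull, using a small core set.

The farthest-point rule below is standard in convex approximation (see Kamenev, 1992). The packing argument is that of Dudley (1974) and of Bronshteyn and Ivanov (1975). We include the proof because we need the size bound and the stability property together.

**Lemma 6 (Stable core set)** *Let $0<\eta\le\rho$. There are an integer $1\le n\le C(\rho/\eta)^\alpha$ and a map $\kappa$ on finite sets $U\subset B_\rho$ such that:*

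1. *$\kappa(U)\subseteq U$ and $|\kappa(U)|\le n$;*
2. *every point of $U$ is within distance $\eta$ of $\operatorname{conv}\kappa(U)$;*
3. *if $\kappa(U)\subseteq U'\subseteq U$, then $\kappa(U')=\kappa(U)$.*

**Proof** Put $\kappa(\emptyset)=\emptyset$. For nonempty $U$, start with its lexicographically first point $x_0$. While some point of $U$ is farther than $\eta$ from the hull of the chosen points, choose a farthest one, breaking ties lexicographically. Properties 2 and 3 are immediate.

For $i\ge1$, let $p_i$ be the point of $\operatorname{conv}\{x_0,\dots,x_{i-1}\}$ nearest to $x_i$. Put $D_i=\|x_i-p_i\|>\eta$ and $u_i=(x_i-p_i)/D_i$. On that hull, $\langle u_i,\cdot\rangle$ is at most $\langle u_i,x_i\rangle-D_i$, and all of $U$ is within $D_i$ of the hull. Therefore
$$\langle u_i,x_i-x_j\rangle\ge\eta\quad(j<i),\qquad\langle u_i,x_i-x\rangle\ge0\quad(x\in U).$$

Choose $s_i\ge\rho$ so that $y_i=x_i+s_iu_i$ has norm $2\rho$. For $1\le j<i$, the inequality $\|a+b\|^2\ge4\langle a,b\rangle$ gives
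$$\|y_i-y_j\|^2\ge4s_i\langle u_i,x_i-x_j\rangle+4s_j\langle u_j,x_j-x_i\rangle\ge4\rho\eta.$$
A sphere of radius $2\rho$ holds at most $C(\rho/\eta)^{(d-1)/2}$ points with this separation. ■

The next lemma is the stable compression argument of Bousquet et al. (2020), applied to $\kappa$.

**Lemma 7** *Let $P$ be any distribution and $A\subseteq B_\rho$ a Borel set. Define*
$$E(S)\triangleq\{x\in A:\operatorname{dist}(x,\operatorname{conv}\kappa(S\cap A))>\eta\}.$$
*With probability at least $1-\delta$, $P(E(S_m))\le4(n\ln4+\ln(1/\delta))/m$.*

**Proof** We may assume $m\ge2n$, since otherwise the bound exceeds one. Partition the indices into $2n$ blocks, each of size at least $\lfloor m/2n\rfloor\ge m/4n$.

The core set lies in some union $I$ of $n$ blocks. By property 3, $E(S_m)=E(S_I)$ for this $I$. By property 2, this set contains no sample point.

For a fixed $I$, at least $m/4$ sample points are independent of $S_I$. The probability that $P(E(S_I))>\varepsilon$ and all of them miss $E(S_I)$ is at most $e^{-\varepsilon m/4}$. There are at most $4^n$ choices of $I$, and a union bound finishes the proof. ■

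We now show that, after Gaussian smoothing, the mass outside a convex set is comparable to the mass far outside it. In their planar bound, Huiberts et al. (2023) similarly use the log-Lipschitz property of the density to show that a hull vertex typically protrudes.

**Lemma 8 (Shifting)** *Let $X=Z+G$ have a law in $\mathcal S_R$. For $t\ge1$, put $\rho=R+t+1$ and $\eta=1/(2t\sqrt d)$. Let $K$ be a compact convex set, possibly empty. Let $A,A'$ be Borel sets with $A+v\subseteq A'$ whenever $\|v\|\le1/t$. Then*
$$\Pr\{X\in A\setminus K,\ \|G\|\le t\}\le2de^2\,\Pr\{X\in A'\cap B_\rho,\ \operatorname{dist}(X,K)>\eta\}.$$

**Proof** Let $F=\{x\in A'\cap B_\rho:\operatorname{dist}(x,K)>\eta\}$. If $x\notin K$, some unit vector $u$ satisfies $\langle u,x\rangle\ge\langle u,y\rangle$ for all $y\in K$. One of the $2d$ vectors $v=\pm e_i/t$ has $\langle u,v\rangle\ge2\eta$, and then $\operatorname{dist}(x+v,K)\ge2\eta$. So the event on the left implies that $X+v\in F$ for one of these vectors.

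For $\|g\|\le t$, the standard Gaussian density $\varphi$ satisfies
$$\varphi(g)/\varphi(g+v)=\exp\big(\langle g,v\rangle+\|v\|^2/2\big)\le e^2.$$
Conditioning on $Z$ and changing variables, we get $\Pr\{X+v\in F,\ \|G\|\le t\}\le e^2\Pr\{X\in F\}$. Summing over $v$ gives the claim. ■

### 4.2 Near the Decision Boundary

Shifting fails near the boundary, because a shifted point may change its label. There we use the fact that the density is nearly constant in the normal direction.

Choose orthonormal coordinates $x=(\xi,s)\in\mathbb R^{d-1}\times\mathbb R$ in which $h^*(x)=\operatorname{sign}s$, and let $W=\{|s|\le w\}$. The proof below combines a maximum-determinant basis with the usual localization to a disagreement region (Giné and Koltchinskii, 2006; Hanneke, 2016).

**Lemma 9** *Let $P$ have a density, and let $\nu\le P$ be a measure with density $\lambda(\xi)\,\mathbb I(|s|\le w)$. With probability at least $1-\delta$,*
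$$\nu(DIS(S_m))\le C(1+\ln(1/\delta))/m.$$

**Proof** Let $a=\nu(\mathbb R^d)$ and $\operatorname{er}(h)=\nu\{h\ne h^*\}$. Put $r=C_0(1+\ln(1/\delta))/m$, where $C_0$ is a large constant depending on $d$. If $r\ge a/2$, then $\nu(DIS(S_m))\le2r$ and we are done. Assume $r<a/2$.

*Step 1: classifiers with $\operatorname{er}(h)\le r$ differ from $h^*$ on a small common set.* If the coefficient of $s$ in $h$ is not positive, then for each $\xi$ the classifier errs on all $s>0$ or on all $s<0$. In that case $\operatorname{er}(h)\ge a/2$. Every other classifier has the form $\operatorname{sign}(s-f(\xi))$ with $f$ affine, and its error is
$$\psi(f)=\int\min\{|f(\xi)|,w\}\,\lambda(\xi)\,d\xi.$$

The function $\psi$ is continuous on the $d$-dimensional space of affine functions, and $\psi(0)=0$. It tends to $a/2$ as $\|f\|\to\infty$, because a nonzero affine function vanishes only on a null set. Hence $F=\{\psi\le r\}$ is a compact neighborhood of zero, and $\psi$ attains the value $r$.

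Choose $f_1,\dots,f_d\in F$ with determinant of maximal absolute value. By Cramer's rule, every $f\in F$ is a combination of them with coefficients in $[-1,1]$. So within $W$, every classifier with $\operatorname{er}(h)\le r$ agrees with $h^*$ outside
$$D=\Big\{(\xi,s)\in W:|s|\le\sum_i|f_i(\xi)|\Big\}.$$
This set satisfies $r\le\nu(D)\le2\sum_i\psi(f_i)\le2dr$.

*Step 2: classifiers with $\operatorname{er}(h)=r$ are eliminated.* Since $\nu\le P$, we may generate each sample point by drawing it, with probability $\nu(D)$, from the normalized restriction of $\nu$ to $D$. By a Chernoff bound, at least $mr/2$ points are drawn in this way, except with probability $e^{-mr/8}\le\delta/2$.

Under the normalized restriction, each classifier with $\operatorname{er}(h)=r$ has error at least $1/(2d)$. Apply (2) with $\varepsilon=1/(3d)$. If $C_0$ is large enough, then except with a further probability $\delta/2$, none of these classifiers is consistent with $S_m$.

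*Step 3: conclusion.* Suppose that some consistent $h$ has $\operatorname{er}(h)>r$. The segment joining the parameters of $h^*$ and $h$ consists of consistent parameters. It avoids zero, because the negated target parameter is almost surely inconsistent. The error is continuous along the segment, so it equals $r$ somewhere, contradicting Step 2.

Thus all consistent classifiers have error at most $r$. Consequently $DIS(S_m)\cap W\subseteq D$, and $\nu(DIS(S_m))\le2dr$. ■

**Lemma 10** *Let $P$ be the law of $X=Z+G$, let $t\ge1$, and let $w=1/t$. There is a measure $\nu\le P$ of the form required in Lemma 9 such that, for all Borel sets $A\subseteq W$,*
$$\Pr\{X\in A,\ \|G\|\le t\}\le e^4\nu(A).$$

**Proof** Write $Z=(Z',Z_d)$, and let $\varphi_j$ be the standard Gaussian density in dimension $j$. Take
$$\lambda(\xi)=\mathbf E\big[\mathbb I(|Z_d|\le t+w)\,\varphi_{d-1}(\xi-Z')\,\varphi_1(|Z_d|+w)\big].$$
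For $|s|\le w$ and $|z|\le t+w$,
$$1\le\frac{\varphi_1(s-z)}{\varphi_1(|z|+w)}\le e^{2(t+w)w}\le e^4.$$
The left inequality gives $\nu\le P$. The right one gives the claim, since $X\in W$ and $\|G\|\le t$ together force $|Z_d|\le t+w$. ■

### 4.3 Linear Separators Under Gaussian Smoothing

We can now prove the main upper bound.

**Theorem 11** *For every $R\ge0$, every $P\in\mathcal S_R$ and every $h^*\in\mathcal H$, the pair $(P,h^*)$ has rate $N=N_R$. In particular, writing $\ell=\ell(m)$, each of the following holds with probability at least $1-\delta$:*
$$\Delta_m\le C\,\frac{(\ell+R\sqrt\ell)^\alpha+\ln(1/\delta)}m,\qquad K_m\le C\Big(\ell\,(\ell+R\sqrt\ell)^\alpha+\ln\frac1\delta\Big).$$

**Proof** Let $t=\sqrt{4\ell+2d}$. Since $\mathbf Ee^{\|G\|^2/4}=2^{d/2}$, inequality (3) gives
$$\Pr\{\|G\|>t\}\le e^{-\ell}\le N(m)/m.\tag{7}$$
Take $\rho$ and $\eta$ as in Lemma 8. The core set size of Lemma 6 then satisfies
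$$n\le C\big((R+t+1)t\big)^\alpha\le CN(m).\tag{8}$$

Let $W$ be the set of points within distance $1/t$ of the target hyperplane, and take $W$ empty if $h^*$ is constant. For $y=\pm1$, put
$$H_y=\{h^*=y\},\qquad Q_y=\operatorname{conv}\kappa(S_m\cap H_y\cap B_\rho).$$
Every consistent classifier labels all of $Q_y$ by $y$, so $Q_y$ is disjoint from $DIS(S_m)$. For a fresh point $X=Z+G$, conditionally on the sample,
$$\begin{aligned}\Delta_m\le{}&\Pr\{\|G\|>t\}+\Pr\{X\in DIS(S_m)\cap W,\ \|G\|\le t\}\\&+\sum_{y=\pm1}\Pr\{X\in(H_y\setminus W)\setminus Q_y,\ \|G\|\le t\}.\end{aligned}$$

The first term is bounded by (7). By Lemmas 9 and 10, the second is at most $C(1+\ln(3/\delta))/m$ with probability at least $1-\delta/3$.

For each $y$, apply Lemma 8 with $A=H_y\setminus W$, $A'=H_y$ and $K=Q_y$. Then apply Lemma 7 to the set $H_y\cap B_\rho$. With probability at least $1-\delta/3$, the corresponding term is at most $C(n+\ln(3/\delta))/m$.

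Together with (8), this proves (6) for all $\delta$, and hence (5). The bound on $K_m$ follows from Theorem 5. ■

Choose $m$ as in (2), and let $L=\ln(e+m)$. Under every distribution in $\mathcal S_R$, with probability at least $1-2\delta$, CAL reaches error $\varepsilon$ using $O_d\big(L(L+R\sqrt L)^\alpha+\ln(1/\delta)\big)$ labels. The algorithm needs no knowledge of $R$ or of the mixing distribution.

### 4.4 Unrestricted Components and Unbounded Means

Let $P=\sum_jw_jP_j$ be a finite or countable mixture. Let $m_j$ be the number of sample points drawn from $P_j$, and let $D_j$ be the $P_j$-mass of the disagreement set of those points alone. By monotonicity, and because $D_j\le1$,
$$m\Delta_m\le\sum_jmw_jD_j,\qquad mw_jD_j\le2m_jD_j+(mw_j-2m_j)_+ .\tag{9}$$
For any set $J$ of indices with total weight $w_J$, the binomial moment generating function gives
$$\mathbf E\exp\Big(\tfrac12\sum_{j\in J}(mw_j-2m_j)\Big)\le\exp\Big(mw_J\big(\tfrac12-1+\tfrac1e\big)\Big)\le1.\tag{10}$$

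**Theorem 12** *For every $P\in\mathcal G_k$ and every $h^*\in\mathcal H$, the pair $(P,h^*)$ has rate $N(u)=k\ln^\alpha(e+u/k)$.*

**Proof** Condition on the component from which each point is drawn. The $D_j$ are then independent. By affine invariance, Theorem 11 with $R=0$ applies to each of them, so
$$\mathbf E\Big[\exp\Big(c\sum_jm_jD_j\Big)\,\Big|\,(m_j)\Big]\le\exp\Big(C\sum_jN_0(m_j)\Big).$$
By (4) with $v=m/k$, we have $\sum_jN_0(m_j)\le CkN_0(m/k)=CN(m)$.

The sum $\sum_j(mw_j-2m_j)_+$ is the maximum, over at most $2^k$ sets $J$, of the sums in (10). Hence
$$\mathbf E\exp\Big(\tfrac12\sum_j(mw_j-2m_j)_+\Big)\le2^k.$$
Now (9), the Cauchy–Schwarz inequality and $\Delta_m\le1$ give (5). ■

**Theorem 13** *Let $P$ be the law of $Z+G$, with $Z$ independent of $G$, and let $h^*\in\mathcal H$.*

1. *If $\Pr\{\|Z\|>R\}\le1/m$, then $\mathbf E\Delta_m\le CN_R(m)/m$.*
2. *If $p>0$ and $\mathbf E\|Z\|^p\le1$, then $\mathbf E\Delta_m\le C_{d,p}\,m^{-p/(p+\alpha)}$.*

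**Proof** Suppose that a component $P_j$ of positive weight belongs to $\mathcal S_{R_j}$. Theorem 11 and (4) give $\mathbf E[m_jD_j]\le C\,\mathbf EN_{R_j}(m_j)\le CN_{R_j}(mw_j)$. Since $u_+\le e^{u/2}$, inequality (10) gives $\mathbf E(mw_j-2m_j)_+\le1$. By (9), this component contributes at most $CN_{R_j}(mw_j)$ to $m\mathbf E\Delta_m$. Any component, bounded or not, contributes at most $mw_j$.

For part 1, split according to whether $\|Z\|\le R$, and use these two bounds respectively.

For part 2, let piece $0$ be $\{\|Z\|\le2\}$, and for $j\ge1$ let piece $j$ be $\{2^j<\|Z\|\le2^{j+1}\}$. Then $w_j\le2^{-jp}$. Put $R_*=m^{1/(p+\alpha)}$. The pieces with $2^j>R_*$ contribute at most $C_pmR_*^{-p}=C_pR_*^\alpha$. By (3), the others contribute at most
$$C\sum_{j:\,2^j\le R_*}2^{j\alpha}\ln^\alpha\big(e+(R_*/2^j)^{p+\alpha}\big)\le C_{d,p}R_*^\alpha .$$
Finally, $R_*^\alpha/m=m^{-p/(p+\alpha)}$. ■

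Part 1 gives a fast rejection rate whenever the tail of $\|Z\|$ decays like $\exp(-r^\gamma)$ for some $\gamma>0$.

It also covers unequal covariances. Suppose that all means lie in $B_R$ and that all covariances $\Sigma$ satisfy $I\preceq\Sigma\preceq b^2I$. Absorbing $\Sigma-I$ into $Z$, we obtain for $m\ge2$
$$\mathbf E\Delta_m\le C\big(R\sqrt{\ln m}+b\ln m\big)^\alpha/m,$$
however many components there are.

## 5. Lower Bounds on Rejection and Label Complexity

In this section we show that the rates of Section 4 are tight at every sample size. The target is the constant classifier $-1$, for which $DIS(S_m)$ is the complement of the convex hull of the sample. A nonconstant target whose positive class has sufficiently small mass gives the same bounds in expectation.

We use an observation of Bárány and Larman (1988).

**Lemma 14** *If every point of a Borel set $A$ lies in a closed halfspace of mass at most $r$, then $\mathbf E\Delta_m\ge(1-r)^mP(A)$.*

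**Proof** With probability at least $(1-r)^m$, the halfspace attached to $x\in A$ contains no sample point. In that case $x$ is outside the hull. Integrate over $x\in A$. ■

Let $P_R$ be the law of $X=Z+G$, with $Z$ uniform on the sphere of radius $R$. This extends the regular polygon used in the plane by Devillers et al. (2016). Define
$$a(t)\triangleq\Pr\{\|X\|\ge R+t\},\qquad b(t)\triangleq\Pr\{X_1\ge R+t\},\qquad t_0\triangleq\sqrt{2d}.$$

**Lemma 15** *For $t\ge t_0$,*
$$a(t)\ge\bar\Phi(t),\qquad b(t)\le C\big((R+t)t\big)^{-\alpha}a(t).\tag{11}$$
*Moreover, for every real $u>0$ there is $t\ge t_0$ such that $b(t)\le1/(2u)$ and $a(t)\ge c\bar N_R(u)/u$.*

**Proof** Projecting $X$ on the direction of $Z$, or on any direction if $R=0$, gives $a(t)\ge\bar\Phi(t)$.

Next, fix $Z=z$ and the direction $\omega$ of $G$. The function $r\mapsto\|z+r\omega\|$ is convex and 1-Lipschitz, and it equals $R$ at zero. So the set of $r\ge0$ where it is at least $R+t$ is a ray $[r(t),\infty)$. For $v\ge0$, the endpoints satisfy $r(t)\ge t$ and $r(t+v)\ge r(t)+v$.

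The density $f(r)\propto r^{d-1}e^{-r^2/2}$ of $\|G\|$ satisfies, for $r\ge t\ge t_0$,
$$f(r+v)\le e^{v((d-1)/r-r)}f(r)\le e^{-vt/2}f(r).$$
Hence $a(t+v)\le e^{-vt/2}a(t)$, and integration gives
$$\mathbf E(\|X\|-R-t)_+^\alpha\le Ct^{-\alpha}a(t).$$
A cap of height $h\le1$ on the unit sphere has normalized measure at most $Ch^\alpha$. Since $X$ is rotationally invariant,
$$b(t)\le C\,\mathbf E\Big(\frac{\|X\|-R-t}{R+t}\Big)_+^\alpha.$$
This proves (11).

For the last claim, write $\ell=\ell(u)$, and take the smallest $t\ge t_0$ with $b(t)\le1/(2u)$. If $t=t_0$, then $a(t)\ge\bar\Phi(t_0)\ge c$, which suffices. Otherwise $b(t)=1/(2u)$, and there are two cases.

- If $t^2\ge\ell/4$, then (11) gives $a(t)\ge cN(u)/u$.
- If $t^2<\ell/4$, then $a(t)\ge\bar\Phi(t)\ge ce^{-\ell/4}\ge c\,\ell^\alpha e^{-\ell}$. By (3), this is at least $c\bar N(u)/u$. ■

**Theorem 16 (Lower bound for smoothed distributions)** *For every $R\ge0$ and every $m\ge1$, the distribution $P_R\in\mathcal S_R$ and the constant target satisfy*
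$$\mathbf E\Delta_m\ge c\bar N(m)/m,\qquad\mathbf EK_m\ge c\Lambda(m).$$

**Proof** Take $t$ from Lemma 15 with $u=m$. By rotational invariance, each point of $A=\{\|x\|\ge R+t\}$ lies in a halfspace of mass $b(t)\le1/(2m)$. Lemma 14 gives $\mathbf E\Delta_m\ge a(t)/2$. The second bound follows from (1) and Lemma 4. ■

For unrestricted covariances we construct a mixture in which each component exposes a constant fraction of its directions, no matter how many other components there are.

**Theorem 17 (Lower bound for $k$ Gaussians)** *For all $k,m\ge1$ there is $P\in\mathcal G_k$ such that, with the rate functions of $\mathcal G_k$ and the constant target,*
$$\mathbf E\Delta_m\ge c\bar N(m)/m,\qquad\mathbf EK_m\ge c\Lambda(m).$$

**Proof** Choose $\sigma>0$ with $\bar\Phi(1/(8k\sigma))\le1/(4m)$. Let $P$ be the uniform mixture of the laws of $T_1(G),\dots,T_k(G)$, where
$$T_j(g)=(j,j^2,0,\dots,0)+\sigma\,(g_1,\ 2jg_1+g_2,\ g_3,\dots,g_d).$$
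Let $\Omega$ be the set of unit vectors $\omega$ with $\omega_2\le-1/2$ and $|\omega_1|\le1/4$. Its normalized measure is a positive constant. For $\omega\in\Omega$, define the affine function
$$\phi_{j,\omega}(x)=\omega_1(x_1-j)+\omega_2(x_2-2jx_1+j^2)+\sum_{l\ge3}\omega_lx_l .$$
Substitution gives
$$\phi_{j,\omega}(T_i(g))=\omega_1(i-j)+\omega_2(i-j)^2+\sigma\big(\langle\omega,g\rangle+2(i-j)\omega_2g_1\big).$$
Under component $j$, this is $\sigma\langle\omega,G\rangle$. Under any other component, it is Gaussian with mean at most $-1/4$ and standard deviation at most $2k\sigma$.

Fix a sample size $m'\le m$. Lemma 15 with $R=0$ and $u=m'/k$ provides $t$ such that
$$\bar\Phi(t)\le\frac k{2m'},\qquad\Pr\{\|G\|\ge t\}\ge c\,\frac{\bar N(m')}{m'}.$$
Each halfspace $\{\phi_{j,\omega}\ge\sigma t\}$ therefore has $P$-mass at most $1/(2m')+1/(4m)\le3/(4m')$.

These halfspaces cover the set
$$A=\bigcup_jT_j\big(\{g:\|g\|\ge t,\ g/\|g\|\in\Omega\}\big),$$
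which has mass at least $c\bar N(m')/m'$. By Lemma 14, $\mathbf E\Delta_{m'}\ge P(A)/4$. This holds for every $m'\le m$ with the same $P$, so (1) and Lemma 4 complete the proof. ■

The dependence on confidence in (6) is also optimal.

**Corollary 18** *There is $\delta_0>0$, depending only on $d$, such that for every $\delta\le\delta_0$ the instances of Theorems 16 and 17 satisfy*
$$\Pr\Big\{\Delta_m\ge c\min\Big\{1,\frac{N(m)+\ln(1/\delta)}m\Big\}\Big\}>\delta.$$

**Proof** Inequality (5) implies $\mathbf E(m\Delta_m)^2\le C\bar N(m)^2$. By the Paley–Zygmund inequality, $m\Delta_m\ge c\bar N(m)$ with probability at least some constant $c_1>0$. Take $\delta_0=\min\{c_1/2,1/4\}$.

A fixed halfspace of mass $1-(2\delta)^{1/m}$ contains no sample point with probability $2\delta$. On that event it is rejected entirely, so $\Delta_m\ge c\min\{1,\ln(1/\delta)/m\}$. The larger of the two thresholds gives the claim. ■

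Finally, no moment condition on the means can guarantee a fast rate.

**Theorem 19 (Lower bound under a moment condition)** *For every $p>0$ and $m\ge1$ there is $Z$ with $\mathbf E\|Z\|^p=1$ such that, for the law of $Z+G$ and the constant target,*
$$\mathbf E\Delta_m\ge c_{d,p}\,m^{-p/(p+\alpha)},\qquad\mathbf EK_m\ge c_{d,p}\,m^{\alpha/(p+\alpha)}.$$

**Proof** Let $R=m^{1/(p+\alpha)}$ and $\tau=R^{-p}$. Let $Z$ be uniform on the sphere of radius $R$ with probability $\tau$, and zero otherwise.

Consider a halfspace at distance $R+t_0$ from the origin. By (11), its mass $r$ satisfies
$$r\le\bar\Phi(R)+C\tau R^{-\alpha}\le C_{d,p}/m.$$
By symmetry $r\le1/2$, so $(1-r)^m\ge4^{-rm}\ge c_{d,p}$.

These halfspaces cover $\{\|x\|\ge R+t_0\}$, which has mass at least $\tau\bar\Phi(t_0)$. Lemma 14 gives the first bound. The second follows from $\mathbf EK_m\ge m\,\mathbf E\Delta_m$. ■

## 6. Relation to Existing Complexity Measures

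In this section we apply the preceding bounds to two quantities that have been studied independently of selective classification.

### 6.1 Disagreement Coefficient

Let $V(r)$ be the mass of the disagreement set of the classifiers with error at most $r$. The disagreement coefficient (Hanneke, 2007) is $\theta(\varepsilon)=\sup_{r>\varepsilon}V(r)/r$. It also governs the standard label complexity bounds for active learning with label noise.

**Corollary 20** *Let $0<\varepsilon\le1/2$ and $m=\lceil1/\varepsilon\rceil$. For each of the families $\mathcal S_R$ and $\mathcal G_k$, the supremum of $\theta(\varepsilon)$ over distributions and targets is $\Theta_d(\bar N(m))$.*

**Proof** We use the inequality $\mathbf E\Delta_n\ge(1-r)^nV(r)$, due to Hanneke (see El-Yaniv and Wiener, 2012, Lemma 36). For $\varepsilon<r\le1/2$, take $n=\lfloor1/r\rfloor\le m$. Then
$$V(r)/r\le8n\,\mathbf E\Delta_n\le C\bar N(m).$$
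For $r>1/2$, the ratio is at most 2.

Conversely, the proofs of Theorems 16 and 17 cover a set of mass at least $c\bar N(m)/m$ by halfspaces of mass at most $1/m\le\varepsilon$. For the constant target, that set is counted in $V(r)$ for every $r>\varepsilon$. Letting $r$ decrease to $\varepsilon$ gives $\theta(\varepsilon)\ge c\bar N(m)$. ■

### 6.2 Smoothed Complexity of Convex Hulls

Lemmas 6 and 8 do not require the points to be identically distributed. They therefore apply when an adversary places the points before the noise is added.

**Theorem 21** *Let $G_1,\dots,G_m$ be independent standard Gaussian vectors in $\mathbb R^d$. The supremum, over $z_1,\dots,z_m\in B_R$, of the expected number of vertices of $\operatorname{conv}\{z_i+G_i\}$ is $\Theta_d(\min\{m,N_R(m)\})$.*

**Proof** Put $x_i=z_i+G_i$, and let $Q_i$ be the hull of the points other than $x_i$. Take $t,\rho,\eta,n$ as in the proof of Theorem 11. Condition on the other points, and apply Lemma 8 with $Z=z_i$ and $A=A'=\mathbb R^d$. Using (7), we obtain
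$$\Pr\{x_i\notin Q_i\}\le\frac{N(m)}m+2de^2\Pr\{x_i\in B_\rho,\ \operatorname{dist}(x_i,Q_i)>\eta\}.$$
By property 2 of Lemma 6, a point that satisfies the event on the right must belong to $\kappa(\{x_1,\dots,x_m\}\cap B_\rho)$. So at most $n$ indices satisfy it. Summing over $i$ and using (8) bounds the expected number of vertices by $CN(m)$. The bound $m$ is trivial.

For the lower bound, draw the $z_i$ independently and uniformly from the sphere of radius $R$. By exchangeability (Efron, 1965), the expected number of vertices is $m\,\mathbf E\Delta_{m-1}$, computed for $P_R$ and the constant target. This is at least $m\,\mathbf E\Delta_m\ge c\bar N(m)$ by Theorem 16. Some fixed choice of the $z_i$ attains at least this average. ■

For points in the unit ball, noise of standard deviation $\sigma$, and $m\ge(1+1/\sigma)^d$, the smoothed number of vertices is therefore
$$\Theta_d\Big(\big(\ln m+\sigma^{-1}\sqrt{\ln m}\big)^{(d-1)/2}\Big).$$
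For $d=2$ this agrees with the bounds of Devillers et al. (2016) and Huiberts et al. (2023). In general dimension, it lowers the power of $1/\sigma$ in the bound of Damerow and Sohler (2004) from $d$ to the optimal $(d-1)/2$.

## 7. Concluding Remarks

The exponential speedup of CAL under Gaussian mixtures does not depend on having few components. Adding Gaussian noise to any bounded distribution, before the labels are assigned, produces it for all linear targets at once. The price is determined by the ratio between the spread of the data and the scale of the noise. When nothing controls this ratio, every component must be paid for in the worst case. When the means satisfy only a moment bound, the worst-case speedup is polynomial.

The proof also locates the difficulty. The slab around the decision boundary contributes only $O_d((1+\ln(1/\delta))/m)$ to the rejection rate, apart from the Gaussian tail that we discard. All dependence on $R$ comes from the outer edge of the data. This supports, for smoothed distributions, the view of El-Yaniv and Wiener (2012) that exploration is the bottleneck.

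We have not optimized the dependence of the constants on $d$. We also leave open the joint dependence on $k$ and $R$ for finite mixtures with a common covariance, where it may be possible to beat both of our upper bounds. Finally, Theorem 21 counts vertices, and its proof does not bound the number of higher-dimensional faces.

## References

M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

I. Bárány and D. G. Larman. Convex bodies, economic cap coverings, random polytopes. *Mathematika*, 35:274–291, 1988.

O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In *COLT*, 2020.

E. M. Bronshteyn and L. D. Ivanov. The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16:852–853, 1975.

D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 15(2):201–221, 1994.

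V. Damerow and C. Sohler. Extreme points under random noise. In *ESA*, 2004.

O. Devillers, M. Glisse, X. Goaoc, and R. Thomasse. Smoothed complexity of convex hulls by witnesses and collectors. *Journal of Computational Geometry*, 7(2):101–144, 2016.

I. Diakonikolas, D. M. Kane, and M. Ma. Active learning of general halfspaces: Label queries vs membership queries. In *NeurIPS*, 2024. arXiv:2501.00508.

R. M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10:227–236, 1974.

B. Efron. The convex hull of a random set of points. *Biometrika*, 52:331–343, 1965.

R. El-Yaniv and Y. Wiener. On the foundations of noise-free selective classification. *Journal of Machine Learning Research*, 11:1605–1641, 2010.

R. El-Yaniv and Y. Wiener. Active learning via perfect selective classification. *Journal of Machine Learning Research*, 13:255–279, 2012.

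E. Friedman. Active learning for smooth problems. In *COLT*, 2009.

E. Giné and V. Koltchinskii. Concentration inequalities and asymptotic results for ratio type empirical processes. *Annals of Probability*, 34(3):1143–1216, 2006.

S. Hanneke. A bound on the label complexity of agnostic active learning. In *ICML*, 2007.

S. Hanneke. Refined error bounds for several learning algorithms. *Journal of Machine Learning Research*, 17(135):1–55, 2016.

M. Hopkins, D. M. Kane, and S. Lovett. The power of comparisons for actively learning linear classifiers. In *NeurIPS*, 2020. arXiv:1907.03816.

S. Huiberts, Y. T. Lee, and X. Zhang. Upper and lower bounds on the smoothed complexity of the simplex method. In *STOC*, 2023.

G. K. Kamenev. A class of adaptive algorithms for approximating convex bodies by polyhedra. *Computational Mathematics and Mathematical Physics*, 32, 1992.

H. Raynaud. Sur l'enveloppe convexe des nuages de points aléatoires dans $\mathbb R^n$. *Journal of Applied Probability*, 7:35–48, 1970.

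R. L. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. In *AAAI*, 1988.

Y. Wiener, S. Hanneke, and R. El-Yaniv. A compression technique for analyzing disagreement-based active learning. *Journal of Machine Learning Research*, 16:713–745, 2015.
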